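# Fresh Neurons, Stale Weights: The Age of Weights Under Oldest-First Model Pruning in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Age-based structured pruning keeps, in every layer, the fraction $p$ of neurons whose gradients are oldest. A weight, however, is trained only when both of its end neurons are kept. We ask how fresh the weights can be when the neurons are as fresh as possible. For constant $p$, the answer depends on the distance $h$ from $1/p$ to the nearest integer. If $h=0$, a fraction $1-p$ of the weights between two pruned layers is never trained, however ties are broken. If $h>0$ and two equally wide layers use the same mask, the smallest achievable worst-case time between updates of a weight lies between $(1/p-1)^2/h$ and $(1/p+1)^2/h$. The lower bound rests on a Helly-type lemma, and a simple tie-breaking rule gives the upper bound. As $p\to0$, layer-specific tie-breaking gains at most a factor $2+O(p)$, and independent random tie-breaking gives mean weight age of order $p^{-3}/h$. We also prove a trade-off between neuron age and weight age for all constant-budget schedules. For integer $1/p$ and suitably divisible widths, explicit schedules meet it within half a round. Finally, for small time-varying budgets of bounded dynamic range, fixed in advance but revealed online, and suitably divisible widths, a randomized rule refreshes both neurons and weights at nearly optimal speed.**

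***Index Terms*—Age of information, federated learning, model pruning, scheduling**

## I. Introduction

Structured pruning lets a weak device take part in federated learning (FL) by training a narrow sub-model. The AMP-FL framework of Chen, Yi, Shin and Nallanathan [1] selects this sub-model by age of information (AoI). In each layer it keeps the filters or neurons whose stored gradients are oldest, and it reuses stored gradients for the rest. We call this rule *oldest-first*, and we call filters neurons too.

The framework counts two different objects. 1) *Cost is counted in weights*: keeping a fraction $p$ of each layer keeps a fraction $p^2$ of the weights. 2) *Age is counted in neurons*: the age of a kept neuron is reset, although only a fraction $p$ of its incoming weights was trained. Fresh neurons therefore need not have fresh weights. This work asks:

*How old are the weights under oldest-first pruning, and how much neuron freshness must be given up to keep them young?*

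### A. Related Works

Sub-models are commonly extracted at random [2], statically [3], or by a rolling window [4]. The experiments in [5] showed that random and rolling extraction weaken co-adaptation between filters, and those in [6] showed that untrained channels can ruin accuracy. The convergence bound in [7] depends on how often each parameter is covered, and [8] analyzed random and shuffled masks. These works motivate coverage of every parameter. To our knowledge, none determines what coverage of weights is compatible with optimal neuron ages.

The closest mathematical results concern tournaments played one game at a time with well-rested teams [9]–[11]. In our terms they keep two neurons per round, so that $h\in\{0,1/2\}$ and the dependence on $h$ cannot appear. Our tie-breaking rule extends the odd–even swapping that acquaints all agents on a path [12]. Theorem 5 builds on the use of coprime periods in neighbor discovery [13]. The size classes used for Theorem 6 are a standard device in online packing and covering; see [14] for online covering by cubes.

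### B. Motivations and Contributions

Counting shows that at least $p^{-2}$ rounds are needed to train every weight. It misses the main obstacle: optimal neuron ages force neurons that were kept together to return at almost the same time. Our contributions are as follows.

- For constant $p$ and a common mask, we show that the optimal peak weight gap under oldest-first pruning is $(1+O(p))\,p^{-2}/h$. For $p>1/2$ we determine it exactly.
- We bound the mean weight age from below for every oldest-first rule with constant $p\le1/2$, and compute it exactly for independent random tie-breaking. To leading order as $p\to0$, no oldest-first rule beats plain random pruning in this measure.
- We prove a trade-off between mean neuron age and mean weight age for all constant-budget schedules. For integer $1/p$ and divisible widths, we match it at a sequence of operating points.
- For small time-varying budgets, under the restrictions of Theorem 6, we give an online rule that comes within $1+\epsilon$ of both counting bounds.

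### C. Organization

Section II sets up the model. Section III analyzes weight ages, and Section IV gives the algorithms. Section V evaluates the bounds, and Section VI concludes.

## II. System Model and Age Metrics

### A. Structured Pruning

Fix one device and two adjacent pruned layers, with a weight between every neuron of the first and every neuron of the second. We count only the rounds $t=0,1,\ldots$ in which the device is scheduled. In round $t$ the server keeps sets $A_t$ and $B_t$, each a fraction $p\in(0,1)$ of its layer. Thus $p=1-\beta$ for the pruning ratio $\beta$ of [1]. We assume that $p$ times each width is an integer. Except in Section IV-C, $p$ is constant, and we write

$$x=1/p,\qquad n=\lfloor x\rfloor,\qquad f=x-n,\qquad h=\min\{f,1-f\}.$$

For a layer of width $N$, put $m=pN$ and $r=fm$, so that $N=nm+r$.

A neuron is *refreshed* when it is kept. A weight $(u,v)$ is refreshed when $u\in A_t$ and $v\in B_t$. Everything is regarded as refreshed in round $-1$. A *gap* is the difference between two successive refresh times. The *age* is the time since the latest refresh, and is zero in a round with a refresh.

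A schedule is *oldest-first* if, in each layer, no pruned neuron is older than a kept one at the time of selection. Ties may be broken in any way. The layers have a *common mask* if they are equally wide and $A_t=B_t$ for all $t$. This happens whenever one deterministic sorting routine is applied to the ages of two equally wide layers.

### B. Problem Formulation

Let $P$ be the supremum of all weight gaps, with $P=\infty$ if some weight is refreshed only finitely often. Let $\bar\tau_{\rm W}$ be the limit superior of the expected age, averaged over weights and over the first $T$ rounds. Define $\bar\tau_{\rm N}$ likewise for neurons, giving the two layers equal weight. Identity (7) below shows that the excess ages

$$\Delta_{\rm N}=\bar\tau_{\rm N}-\frac{x-1}{2},\qquad \Delta_{\rm W}=\bar\tau_{\rm W}-\frac{x^2-1}{2}$$

are nonnegative. Also, $\bar\tau_{\rm W}\le(P-1)/2$ for a deterministic schedule. Independent random pruning has $\bar\tau_{\rm N}=x-1$ and $\bar\tau_{\rm W}=x^2-1$.

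We seek the smallest $P$ among oldest-first schedules, and the trade-off between $\Delta_{\rm N}$ and $\Delta_{\rm W}$ among all schedules.

**Remark 1.** Weight gaps govern learning even for the loss $\frac12\|\boldsymbol W-\boldsymbol W^*\|_F^2$. Take one device, one local step and one stored gradient per weight, initially zero. Then $i$ updates with the same stored gradient multiply a weight's error by $1-\eta i$. With $\eta=1/P$, every error after $t$ rounds is at most $e^{1-t/P}$ times its initial size. Conversely, no uploaded gradient depends on $W^*_{uv}$ before $(u,v)$ is first refreshed, so no update rule can learn it earlier.

## III. Weight Age Analysis

### A. Oldest-First Pruning

The analysis uses two lemmas. The first describes all oldest-first schedules.

**Lemma 1.** *Under oldest-first pruning, exactly $m-r$ members of $A_t$ are next kept in round $t+n$, and the other $r$ in round $t+n+1$.*

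*Proof.* The first $n$ sets are disjoint, because neurons that have never been kept are the oldest. Suppose $A_t,\ldots,A_{t+n-1}$ are disjoint. The remaining $r$ neurons are the oldest, followed by $A_t$. Hence $A_{t+n}$ consists of those $r$ neurons and $m-r$ members of $A_t$. The sets $A_{t+1},\ldots,A_{t+n}$ are again disjoint and omit the other $r$ members of $A_t$, which are kept next. □

We call the gaps $n$ and $n+1$ *short* and *long*. The second lemma turns pairwise meetings into a property shared by all neurons, in the manner of Helly's theorem.

**Lemma 2.** *Suppose that every two neurons of an oldest-first layer are kept together during an interval $\mathcal T$ of rounds. For each $d\in\{n,n+1\}$, there is a residue class modulo $d$ such that every neuron is kept in some round of $\mathcal T$ in that class.*

*Proof.* See Appendix A. □

**Theorem 1.** *Consider any oldest-first schedule with constant $p$.*

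*(a) If $h=0$, a fraction $1-p$ of the weights is never trained.*

*(b) If $h>0$ and the layers have a common mask, every interval in which all weights are refreshed has length at least*

$$P_0=1+\max\left\{n\left\lceil\frac{N-m}{r}\right\rceil,\ (n+1)\left\lceil\frac{N-m}{m-r}\right\rceil\right\}>\frac{(x-1)^2}{h}.\tag{1}$$

*(c) If $h>0$ and $p\le1/2$, then for any widths and any tie-breaking, including randomized and layer-specific rules,*

$$\bar\tau_{\rm W}\ge\frac{(x-2)^2}{4f(1-f)}.\tag{2}$$

*Proof.* See Appendix B. □

Since $4f(1-f)\le1$, the bound (2) is at least $(x-2)^2$. To leading order, this is the mean weight age of random pruning and twice the counting bound.

**Remark 2.** The obvious deterministic tie-breaking rules can be far worse than Theorem 1 requires. Take two equally wide layers.

- *Rotation* keeps the next $m$ neurons in a fixed cyclic order. It never joins neurons at cyclic distance $m$ or more, so at least a fraction $1-2p$ of the weights is never trained.
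- For $p>1/2$, preferring the lowest index prunes the same two disjoint sets alternately. A fraction $2(1-p)^2$ of the weights is never trained.

Random tie-breaking reaches every weight when $h>0$, but slowly.

**Theorem 2.** *Let $p$ be constant with $h>0$, and break ties uniformly at random, independently across rounds and layers. Let $U,U'$ be independent and uniform on $[0,x)$, and put $D=|\lfloor U\rfloor-\lfloor U'\rfloor|$. Then*

$$\bar\tau_{\rm W}=\mathbb E\lfloor U\rfloor+\frac{x\,\mathbb E[D(x-D)]}{2f(1-f)}=(1+O(p))\,\frac{x^3}{12f(1-f)}.\tag{3}$$

*Proof.* See Appendix C. □

### B. Trade-off for Arbitrary Schedules

The conflict persists for schedules that are only close to oldest-first.

**Theorem 3.** *Let $p$ be constant and let $k$ be an integer nearest to $x$. Every schedule, deterministic or randomized, satisfies*

$$\Delta_{\rm W}\ge\frac{(x^2-k)^2}{2x^2}\left(\frac{1}{4x\Delta_{\rm N}+2h^2}-1\right),\tag{4}$$

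*with $1/0=\infty$. In particular, for $p=1/n$,*

$$\Delta_{\rm W}\ge\frac{(n-1)^2}{2}\left(\frac1{4n\Delta_{\rm N}}-1\right).\tag{5}$$

*Proof.* See Appendix D. □

## IV. Weight-Aware Model Pruning

### A. Asymptotically Optimal Tie-Breaking

Algorithm 1 adds one step to rotation. It makes each neuron travel back and forth along an array, passing every other neuron on the way.

**Algorithm 1** Reflecting Oldest-First Pruning (run in each layer)

1. Store the neurons in an array, with a pointer at its first entry.
2. In each round, keep the next $m$ entries, wrapping around if necessary, and advance the pointer by $m$.
3. Reverse the entries just kept. If they wrap around the end of the array, reverse the two pieces separately.

Read cyclically from the pointer, the ages are always nonincreasing, because step 3 permutes only neurons of age zero. Algorithm 1 is therefore oldest-first, and it leaves the objective of [1] unchanged. It takes $O(m)$ time per round.

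**Theorem 4.** *Let $p$ be constant with $h>0$. For any two layers running Algorithm 1, of equal width or not,*

$$P\le\frac{x^2}{h}+3x+1\le\frac{(x+1)^2}{h}.\tag{6}$$

*If $p>1/2$ and the widths are equal, rotation achieves $P=P_0$.*

*Proof.* See Appendix E. □

Combining (1), (2) and (6) answers the first half of our question.

**Corollary 1.** *Let $p$ be constant with $h>0$. The smallest peak gap $P^*$ among oldest-first schedules with a common mask satisfies*

$$(1/p-1)^2\le hP^*\le(1/p+1)^2.$$

*As $p\to0$, Algorithm 1 is within a factor $2(1-h)+O(p)$ of every oldest-first schedule, with or without a common mask, in both $P$ and $\bar\tau_{\rm W}$.*

### B. Attaining the Trade-off

The widely used ratios $p=1/2,1/4,1/8,1/16$ [3] all have $h=0$, so no tie-breaking rule helps. A slight departure from oldest-first does.

Let $p=1/n$ and fix an integer $g\ge1$. Split the first layer into $n$ equal groups and keep them in turn. For the second layer, use two periodic patterns: $g-1$ gaps of length $n$, followed by one gap of length $n+1$ or $n-1$, respectively. Their periods are $gn+1$ and $gn-1$. Split the layer into $2gn$ equal groups, and assign one group to each time shift of each pattern. Every round then keeps $g$ groups of each pattern, which is a fraction $p$ in total.

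**Theorem 5.** *If $p=1/n$ and the two widths are divisible by $n$ and $2gn$, respectively, this schedule has*

$$\Delta_{\rm N}=\frac1{4ng},\qquad\Delta_{\rm W}=\frac{(n-1)^2}{2}(g-1)+\frac1{2g}.$$

*Thus no schedule with at most this mean neuron age improves its mean weight age by more than $1/(2g)$ rounds.*

*Proof.* See Appendix D. □

### C. Time-Varying Budgets

On a fading channel the budget $p_t$ changes between rounds. Refreshing all neurons in an interval requires $\sum p_t\ge1$, and refreshing all weights requires $\sum p_t^2\ge1$. Both bounds can be approached at once.

**Theorem 6.** *Fix $\epsilon>0$ and $\Lambda\ge1$. For every sufficiently small $\delta>0$, there are an integer $N_0$ and a randomized online rule with the following property. Let both widths be multiples of $N_0$, and let $p_t\in\{0\}\cup[\delta/\Lambda,\delta]$ be any budget sequence fixed independently of the rule's coins. Then:*

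*(a) every interval with $\sum p_t\ge1+\epsilon$ refreshes all neurons;*

*(b) any given interval with $\sum p_t^2\ge1+\epsilon$ refreshes all weights with probability at least $1-\epsilon$.*

*Proof.* See Appendix F. □

**Remark 3.** Theorems 5 and 6 extend to a chain of layers by alternating the two roles. Algorithm 1 treats all layers alike, so it also covers skip connections.

## V. Numerical Examples

Table I evaluates the bounds for two layers of width 512 with a common mask. Such adjacent layers occur in the VGG-11 model trained in [1]. The entries come from the formulas; no training experiments were run.

**TABLE I: Peak weight gap for $N=512$**

| $m$ | $1/p$ | Counting bound $\lceil x^2\rceil$ | Oldest-first lower bound (1) | Algorithm 1 guarantee (6) |
|---|---|---|---|---|
| 114 | 4.49 | 21 | 36 | 55 |
| 127 | 4.03 | 17 | 389 | 529 |
| 128 | 4 | 16 | $\infty$ | $\infty$ |
| 171 | 2.99 | 9 | 1024 | 1542 |

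A larger budget can be much worse. With 114 neurons per round, every weight can be trained once in every 55 rounds. With 171, every common-mask oldest-first rule needs at least 1024 rounds.

At $m=128$, oldest-first pruning never trains three quarters of the weights. Theorem 5 with $g=1$ raises the mean neuron age from $1.5$ to $1.5625$ and lowers the mean weight age to $8$, against a counting bound of $7.5$.

## VI. Conclusion

Under a constant budget, minimizing the age of neurons constrains the age of weights through the distance from $1/p$ to the integers. For common masks we found the asymptotically exact peak gap and a simple rule that attains it. We also showed how a small sacrifice in neuron age removes the obstruction. For layer-specific tie-breaking, the leading constant is determined only within a factor of two. Theorem 6 is asymptotic, and its constants are not practical. The effect of weight age on the accuracy of nonlinear networks is not quantified here.

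## Appendix

### A. Proof of Lemma 2

For $t\in\mathcal T$, let $R_u(t)$ be the set of residues modulo $d$ of the rounds of $\mathcal T$, up to $t$, in which $u$ is kept. Suppose $u\in A_t$.

If $d=n$, a short gap preserves the residue and a long gap increases it by one. Hence $R_u(t)=\{t,t-1,\ldots,t-j\}$ modulo $d$ for some $j\ge0$. If $d=n+1$, we similarly have $R_u(t)=\{t,t+1,\ldots,t+j\}$. In either case, *the sets $R_u(t)$ and $R_v(t)$ are nested whenever $u,v\in A_t$.*

We claim that if every two members of a nonempty set $S$, equal or not, have been kept together in $\mathcal T$ by round $t$, then $\bigcap_{u\in S}R_u(t)\ne\emptyset$. We use induction on $|S|$, the case $|S|=1$ being clear.

For $|S|\ge2$, let $s\le t$ be the earliest round by which all pairs in $S$ have met. Two distinct members $u,v$ lie in $A_s$, and we may assume $R_v(s)\subseteq R_u(s)$. By induction, the sets $R_w(s)$ with $w\in S\setminus\{u\}$ share a residue. It lies in $R_v(s)$, and hence in $R_u(s)$. The sets only grow with time, so the claim follows. Taking $S$ to be the whole layer proves the lemma. □

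### B. Proof of Theorem 1

(a) By Lemma 1, both masks have period $n$. Only the $n$ disjoint products $A_t\times B_t$ are trained, and they contain a fraction $np^2=p$ of the weights.

(b) Suppose an interval of length $T$ refreshes all weights. The mask is common, so Lemma 2 applies. The residue class it provides contains at most $1+\lfloor(T-1)/d\rfloor$ rounds of the interval. The first keeps $m$ neurons, and each later one adds at most $c_d=|A_{t+d}\setminus A_t|$ new neurons. Lemma 1 gives $c_n\le r$ and $c_{n+1}\le m-r$ for every $t$. All $N$ neurons must appear, so

$$m+r\left\lfloor\frac{T-1}{n}\right\rfloor\ge N,\qquad m+(m-r)\left\lfloor\frac{T-1}{n+1}\right\rfloor\ge N.$$

Thus $T\ge P_0$. The last inequality in (1) follows from $(N-m)/\min\{r,m-r\}=(x-1)/h$ and $n>x-1$.

(c) We first record an identity that holds for every schedule. Fix a horizon $T$ and add a virtual refresh of everything in round $T$. Consider a family of items of which a fraction $\rho$ is refreshed per round. For a function $\phi$, let $\langle\phi(X)\rangle$ be the expected sum of $\phi$ over an item's gaps $X$, averaged over items and divided by $\rho T$.

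An item has $\rho T+1$ gaps on average, and its gaps sum to $T+1$. Its ages over a gap sum to $X(X-1)/2$. Writing $\bar\tau^T$ for the mean age over the horizon, we obtain

$$\langle1\rangle=1+o(1),\qquad\langle X\rangle=1/\rho+o(1),\qquad\langle X(X-1)\rangle=2\bar\tau^T/\rho.$$

Consequently, for every fixed real $k$,

$$\langle(X-k)^2\rangle=\frac2\rho\left(\bar\tau^T-\frac{1/\rho-1}{2}\right)+\left(\frac1\rho-k\right)^2+o(1).\tag{7}$$

We write $X$ for neuron gaps, with $\rho=p$, and $Y$ for weight gaps, with $\rho=p^2$.

Now let the schedule be oldest-first. If both ends of a refreshed weight have the same next gap, then $Y\le n+1$. By Lemma 1, the next gaps differ for a fraction $2f(1-f)$ of the weights refreshed in any round. Hence $\langle\mathbf 1\{Y>n+1\}\rangle\le2f(1-f)+o(1)$. Moreover,

$$\langle(Y-n-1)_+\rangle\ge x^2-x-1-o(1),\qquad\langle(Y-n-1)_+^2\rangle\le2x^2\bar\tau^T_{\rm W}.$$

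The Cauchy–Schwarz inequality gives $(x^2-x-1)^2\le4f(1-f)x^2\bar\tau_{\rm W}$. Since $x^2-x-1\ge x(x-2)\ge0$, this implies (2). □

### C. Proof of Theorem 2

By Lemma 1, after its first selection a neuron has independent gaps $X$, long with probability $f$. Their mean is $x$ and their variance is $\sigma^2=f(1-f)$. The two ends of a weight are independent.

The waiting time until a neuron is next kept is a finite irreducible Markov chain. It is aperiodic because $\gcd(n,n+1)=1$, and its stationary law is that of $\lfloor U\rfloor$. The product of the two chains is therefore irreducible. Over each weight gap, the ages and the waiting times have the same sum. Thus $\bar\tau_{\rm W}$ equals the stationary mean waiting time until both ends are kept together.

Suppose one end is kept now and the other is next kept $d\in\{0,\ldots,n\}$ rounds later. Let $H(d)$ be the expected wait until they are kept together. After $d$ rounds the roles are exchanged, so

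$$H(0)=0,\qquad H(d)=d+\mathbb EH(X-d)\quad(1\le d\le n).$$

This system has a unique solution, since state $0$ is reached almost surely. We have $\mathbb E[(X-d)(x-X+d)]=d(x-d)-\sigma^2$, so substitution verifies that

$$H(d)=\frac d2+\frac{x\,d(x-d)}{2\sigma^2}.$$

The stationary mean wait is $\mathbb E[\min\{\lfloor U\rfloor,\lfloor U'\rfloor\}+H(D)]$, which is the exact expression in (3).

Finally, $D$ differs from $D'=|U-U'|$ by less than one, and $\mathbb E[D'(x-D')]=x^2/6$. Hence $\mathbb E[D(x-D)]=x^2/6+O(x)$. □

### D. Proofs of Theorems 3 and 5

We use the notation of Appendix B, with a superscript $T$ for finite-horizon quantities. We may assume that both excess ages are finite, since otherwise (4) is trivial.

If both ends of a refreshed weight have next gap $k$, then $Y=k$. Also, $\mathbf 1\{X\ne k\}\le(X-k)^2$ for integers. A union bound over the two ends, followed by (7), gives

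$$\langle\mathbf 1\{Y\ne k\}\rangle\le4x\Delta^T_{\rm N}+2h^2+o(1).$$

For the weights, $\langle Y-k\rangle=x^2-k+o(1)$ and

$$\langle(Y-k)^2\rangle=2x^2\Delta^T_{\rm W}+(x^2-k)^2+o(1).$$

Applying Cauchy–Schwarz and letting $T\to\infty$ yields

$$(x^2-k)^2\le(4x\Delta_{\rm N}+2h^2)\left(2x^2\Delta_{\rm W}+(x^2-k)^2\right).$$

If the first factor vanished, $x$ would be an integer and the left side would be positive, a contradiction. Rearranging proves Theorem 3.

For Theorem 5, the limit of $\langle(X-n)^2\rangle$ is $0$ in the first layer and $1/g$ in the second. By (7), $\Delta_{\rm N}=1/(4ng)$.

A neuron of the second layer is kept in runs of $g$ rounds spaced $n$ apart. From one run to the next, the residue modulo $n$ changes by $+1$ in one pattern and by $-1$ in the other. The neuron therefore meets a given neuron of the first layer in every $n$-th run. Their weight has $g-1$ gaps of length $n$, followed by one of length

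$$n(gn\pm1)-(g-1)n=n+gn(n-1)\pm n.$$

Each pattern accounts for half of the weight refreshes. Hence $\langle(Y-n)^2\rangle\to gn^2(n-1)^2+n^2/g$, and (7) gives the stated $\Delta_{\rm W}$. Comparison with (5) completes the proof. □

### E. Proof of Theorem 4

Call the $j$-th traversal of the array *sweep* $j$, starting from $j=0$. In sweep $j$, position $i\in\{0,\ldots,N-1\}$ is served in round $\lfloor(jN+i)/m\rfloor$. Each neuron is kept exactly once per sweep. If $u$ is kept in round $t$ of sweep $j$, define its *lateness*

$$z_u(j)=t-jx\in(-1,x).$$

A long gap increases the lateness by $1-f$, and a short gap decreases it by $f$.

*Step 1: where the gap type can change.* The piece served in round $t$ of sweep $j$ is $[y,y+m)\cap[0,N)$, where $y=tm-jN=mz$. By the formula for service rounds, a neuron arriving at position $i$ has just completed a long gap exactly when $i<y+r$. A neuron placed at position $i$ by the reversal begins a long gap exactly when $i\ge y+m-r$.

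Thus, in the order before reversal, the first $c_{\rm in}$ neurons of the piece complete a long gap and the first $c_{\rm out}$ begin one, where

$$c_{\rm in}=\big|[y,y+r)\cap[0,N)\big|,\qquad c_{\rm out}=\big|[y+m-r,y+m)\cap[0,N)\big|.$$

If $y\ge0$, then $c_{\rm in}\ge c_{\rm out}$. If $y\le N-m$, then $c_{\rm in}\le c_{\rm out}$. So a neuron switches from short to long gaps only when $z<0$, and from long to short gaps only when $z>x-1$. These conditions do not depend on the width.

*Step 2: two neurons cannot avoid each other for long.* For a weight $(u,v)$, the difference $z_u(j)-z_v(j)$ is an integer that changes by at most one per sweep. When it is zero, the weight is refreshed.

Suppose it is nonzero in $J\ge1$ consecutive sweeps. Its sign is then constant, say $z_u\ge z_v+1$. Throughout these sweeps, $z_u>0$ and $z_v<x-1$. By Step 1, among the $J-1$ intervening gaps, $u$ has some number $a$ of long gaps followed only by short ones. Likewise, $v$ has some number $b$ of short gaps followed only by long ones.

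Let $D\ge1$ be the initial difference. The final difference is $D+a-(J-1-b)\ge1$, so $J\le D+a+b$. The largest lateness of $u$ is below $x$, and the smallest lateness of $v$ is above $-1$. Therefore $D+(1-f)a+fb<x+1$, and

$$h(J-1)\le(D-1)+(1-f)a+fb<x.$$

Successive sweeps with zero difference are thus fewer than $x/h+2$ apart. The corresponding rounds differ by less than $(x/h+2)x+x+1$. The first such sweep has index below $x/h+1$, so the initial gap satisfies the same bound. This proves the first inequality in (6). The second follows from $h\le1/2$.

*Step 3: rotation for $p>1/2$.* Here $n=1$ and $P_0=1+2\lceil r/(m-r)\rceil$. The pruned set is a cyclic interval of length $r$, which advances by $m-r$ every two rounds. A neuron is therefore pruned in at most $\lceil r/(m-r)\rceil$ successive rounds of the same parity. No neuron is pruned twice in a row, so the two ends of a weight are pruned alternately while it goes unrefreshed. Such a run lasts at most $P_0-1$ rounds. Together with (1), this gives $P=P_0$. □

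### F. Proof of Theorem 6

Ignore rounds with $p_t=0$. The rule may keep fewer neurons than allowed, because padding the sets cannot hurt. Sizes are fractions of a layer, and *area* means a fraction of the weights.

*Parameters.* Fix a small $\zeta\in(0,1/4)$. Choose $C$ such that $(1-\zeta/2)^{C-1}\le1/\Lambda$, and integers $M\ge1/\zeta$ and $Q\ge\max\{C^2,4C\Lambda\}/\zeta$. Split each layer into $M$ *blocks*, each block into $Q$ *chunks*, and each chunk into $Q$ *cells* of size $\gamma=1/(MQ^2)$. Take $\delta\le\zeta\gamma/2$.

The *level* of round $t$ is the least $c\in\{0,\ldots,C-1\}$ with $\delta(1-\zeta/2)^c\le p_t$. For level $c$, cut each cell into

$$\ell_c=\left\lceil\frac{\gamma}{\delta(1-\zeta/2)^c}\right\rceil$$

equal pieces. Their size lies in $[(1-\zeta)p_t,p_t]$. Let $N_0=MQ^2\prod_c\ell_c$.

*Passes.* A level-$c$ *pass* on a pair of chunks, one from each layer, takes $Q\ell_c$ rounds of level $c$, not necessarily consecutive. It has parameters $(d,d')\in\mathbb Z_Q\times\mathbb Z_{\ell_c}$. For each $(i,i')$, it keeps piece $i'$ of cell $i$ in the first chunk together with piece $i'+d'$ of cell $i+d$ in the second.

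A pass refreshes every neuron of both chunks and has area $Q\gamma^2/\ell_c\le\delta$. The $\ell_c$ passes with a given $d$ tile *diagonal* $d$, the union of the cell pairs $(i,i+d)$. Each diagonal has area $Q\gamma^2$.

In each chunk pair, a level holds one diagonal until it has completed all $\ell_c$ passes on it. When it needs another, it takes an untouched diagonal if possible, and otherwise an unfinished one. Once all diagonals are finished, passes are arbitrary. When no untouched diagonal remains, at most $C$ are unfinished, and each level takes each of these at most once. Diagonals are thus taken at most $Q+C^2\le(1+\zeta)Q$ times. Hence a chunk pair is fully refreshed once its completed passes have total area greater than

$$(1+\zeta)/(MQ)^2.\tag{8}$$

*Stages.* A *stage* serves one block from each layer. It pairs their chunks by a cyclic shift $j'$ and lists the $Q$ pairs in an independent uniformly random order. A round continues the running pass of its level, or else starts a pass on the next listed pair. If a new pair is needed and none remains, the at most $C$ running passes are abandoned. This round and the following ones then use their full budgets to refresh the abandoned chunks, after which the stage ends.

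A stage refreshes both blocks, so its $\sum p_t$ is at least $1/M$. Abandoned passes and the final refresh contribute at most $4C/(MQ)$ to this sum. The whole sum is therefore at most $(1+3\zeta)/M$. These wasted rounds account for at most a share $4C\Lambda/Q\le\zeta$ of the stage's $\sum p_t^2$. Consequently, its completed passes have total area at least $(1-\zeta)^3\sum p_t^2$.

The stage boundaries, and the area completed at each position of the list, depend only on the budgets.

*Tours and epochs.* A *tour* consists of $M$ stages. Stage $i$ of tour $e$ serves blocks $i-\theta_e$ and $i-\theta_e-j$ modulo $M$. Here $\theta_0$ is uniform, and the increments of $\theta_e$ are independent fair bits.

An *epoch* is a run of tours with fixed $(j,j')$. It ends with the first tour that brings its $\sum p_t^2$ to at least

$$\frac{1+2\zeta}{(1-\zeta)^3MQ}.\tag{9}$$

The diagonals are then reset and $j'$ increases by one. After every $Q$ epochs, $j$ also increases by one. Any $MQ$ consecutive epochs use every chunk pair.

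*Proof of (a).* In either layer, the block index advances by one per stage, except for a loss of at most two at each tour boundary. Any $M+4$ consecutive stages therefore serve every block. An interval with $\sum p_t\ge(M+6)(1+3\zeta)/M=1+O(\zeta)$ contains that many complete stages.

*Proof of (b).* Fix an epoch and one of its $MQ$ chunk pairs. Let $Z_e\in[0,\delta]$ be the area completed on this pair in tour $e$, and let $Z=\sum_eZ_e$. In each tour, the pair occupies a uniformly random one of the $MQ$ list positions. By (9),

$$\mathbb EZ\ge(1+2\zeta)/(MQ)^2.$$

The transition matrix of $\theta_e$ is circulant, and its norm on mean-zero functions is $\lambda=\cos(\pi/M)$. The lists are independent, so $|\mathrm{Cov}(Z_e,Z_{e'})|\le\lambda^{|e-e'|}(\mathbb EZ_e^2\,\mathbb EZ_{e'}^2)^{1/2}$. Summing gives

$$\mathrm{Var}\,Z\le\frac{2}{1-\lambda}\sum_e\mathbb EZ_e^2\le\frac{2\delta}{1-\lambda}\,\mathbb EZ.$$

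By Chebyshev's inequality, $Z$ exceeds (8) except with probability $O(\delta)$, where the constant depends only on $\zeta$, $M$ and $Q$. A union bound over the $(MQ)^2$ chunk pairs shows that $MQ$ consecutive epochs refresh all weights with probability $1-O(\delta)$.

An epoch overshoots (9) by at most $(1+3\zeta)\delta$. Hence an interval with $\sum p_t^2\ge1+O(\zeta)+O(MQ\delta)$ contains $MQ$ complete epochs. Choosing first $\zeta$ and then $\delta$ small enough proves both statements. □
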